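# A Short Proof of the Positivity of Bayesian Quadrature Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen, Kanagawa and Särkkä proved that a univariate Bayesian quadrature rule has positive weights if its kernel is totally positive of order 2 and its points are stationary for the posterior variance. We prove this directly from the definitions by applying the rule to a single function, which has double zeroes at the points of positive weight. Zero and negative weights are excluded in the same step, and no theorem on Chebyshev systems is needed. An independent section proves the same authors' bound on the magnitudes of the weights in a stronger form, which shows that the stability constant is bounded for Sobolev kernels and quasi-uniform points.

## 1 Introduction

Bayesian quadrature estimates the integral

$$I_\nu(f):=\int_\Omega f\,\mathrm d\nu$$

with respect to a Borel probability measure $\nu$ on $\Omega\subset\mathbb R^d$ by conditioning a Gaussian process on the values of $f$ at $n$ points. The estimate is a weighted sum of these values. Positive weights make such a sum stable, but the linear system that determines the weights places no constraint on their signs. One therefore asks: *does optimising the points make the weights positive?*

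Karvonen, Kanagawa and Särkkä [9, Corollary 1 in Section 3.5] showed that it does when $d=1$ and the covariance kernel is totally positive. Their theorem builds on work of Larkin [10], Richter-Dyn [15] and Barrar, Loeb and Werner [2], which is collected by Oettershagen [14]. See [11] for a recent survey of Bayesian quadrature, and [6, 13] for the different problem of constructing accurate rules whose weights are positive by design.

The proof in [9] has three stages:

1. The posterior variance is differentiated through the inverse of the kernel matrix. This shows that the rule integrates a kernel derivative exactly at each point of non-zero weight.
2. A lower bound on the number of positive weights of any rule that is exact on a Chebyshev system is quoted from [8, Chapter 2] and [15].
3. A theorem on partially optimal points, which counts the zero weights separately, is proved and then specialised.

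If no weight vanishes, the last two stages can be replaced by the usual argument for generalised Gaussian quadrature. That argument builds, for each weight, a Hermite interpolant with an auxiliary zero at an endpoint [9, Section 3.2.3]. Vanishing weights must then be excluded by other means.

Section 3 gives a proof that needs no derivative of an inverse matrix, no quoted counting theorem, no Hermite interpolation and no separate treatment of zero weights. The observation behind it is that stationarity need only be used *at the points of positive weight*. If there are $p<n$ such points, they supply $2p$ exactly integrated functions, and any remaining point supplies one more. This is just enough to place a double zero at each of the $p$ points. The two devices involved, an envelope argument and a test function with double zeroes, are classical and are credited below. Our contribution is this shorter way of combining them.

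Section 4 treats the other principal result of [9], a bound on the magnitudes of the weights. It follows the method of De Marchi and Schaback [3] and plays no part in the proof of positivity.

## 2 Bayesian quadrature

This section fixes notation and records two immediate properties of the weights.

Let $k$ be a symmetric, strictly positive-definite kernel on $\Omega$, and write $k_z:=k(\cdot,z)$ and $k_\nu(z):=I_\nu(k_z)$. For distinct points $X=(x_1,\dots,x_n)$, the *Bayesian quadrature rule* is

$$Q(f):=\sum_{i=1}^n w_if(x_i),\qquad \boldsymbol w:=\boldsymbol K_X^{-1}\big(k_\nu(x_i)\big)_{i=1}^n,$$

where $[\boldsymbol K_X]_{ij}=k(x_i,x_j)$. The linear system for $\boldsymbol w$ says that

$$Q(k_{x_i})=I_\nu(k_{x_i})\quad\text{for }i=1,\dots,n.\tag{1}$$

Under the prior $\mathcal{GP}(0,k)$, the rule with distinct points $Z$ and arbitrary weights $\boldsymbol v$ has mean-square error

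$$V(Z,\boldsymbol v):=I_\nu(k_\nu)-2\sum_i v_iI_\nu(k_{z_i})+\sum_{i,j}v_iv_jk(z_i,z_j).$$

This is a strictly convex quadratic in $\boldsymbol v$, whose normal equations at $Z=X$ are (1). Its minimum is the *posterior variance* $E(Z)$. Hence

$$E(Z)\le V(Z,\boldsymbol w),\quad\text{with equality at }Z=X.\tag{2}$$

## 3 Positivity

In this section $\Omega=[a,b]$ and $k\in C^\infty([a,b]^2)$. We assume that **the support of $\nu$ contains at least $n$ points**. This holds in particular when $\nu$ has a Lebesgue density, as in [9]. There are two results:

- **Theorem 1:** all weights are positive at locally optimal points.
- **Proposition 1:** the same argument counts the positive weights when only some points are optimised.

### 3.1 Polynomial rules

Our model is the following classical argument. Suppose that a quadrature rule has exactly $p$ positive weights and that $\nu$ has a density. The polynomial

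$$g(x)=\prod_{i\,:\,w_i>0}(x-x_i)^2$$

has a positive integral, whereas the rule assigns it a non-positive value. So the rule is not exact in degree $2p$.

For kernels, a count of zeroes takes the place of the square. Such counts also underlie the theory of Chebyshev systems [8] and the variation-diminishing property of totally positive kernels [7]. We use only the definitions.

### 3.2 Totally positive kernels

Write $k_z'(x):=\partial k(x,z)/\partial z$.

**Definition 1.** Smooth functions $\phi_1,\dots,\phi_m$ form an (extended) *Chebyshev system* if every linear combination with coefficients not all zero has at most $m-1$ zeroes in $\Omega$, counted with multiplicity.

**Definition 2.** The kernel is *totally positive of order 2* if, for all distinct $z_1,\dots,z_m\in\Omega$ and every $J\subset\{1,\dots,m\}$, the functions

$$k_{z_1},\dots,k_{z_m}\quad\text{and}\quad k'_{z_j}\ \ (j\in J)$$

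together form a Chebyshev system. It is *totally positive of order 1* if this holds for $J=\emptyset$.

These are the definitions used in [9]. The Gaussian and Hardy kernels are standard examples.

### 3.3 Weights for locally optimal points

The variance $E$ is smooth on the open set

$$\mathcal S^n:=\{Z: a<z_1<\dots<z_n<b\},$$

because $\boldsymbol K_Z$ is invertible there.

**Definition 3.** A point set $X\in\mathcal S^n$ is *locally optimal* if $\partial_iE(X)=0$ for $i=1,\dots,n$.

As in [9], the term covers all stationary points, whether or not they are minimisers.

**Theorem 1.** *If $k$ is totally positive of order 2 and $X\in\mathcal S^n$ is locally optimal, then $w_1,\dots,w_n>0$.*

*Proof.* Keep $\boldsymbol w$ fixed. By (2), the function $Z\mapsto V(Z,\boldsymbol w)-E(Z)$ has a minimum at $X$. Therefore

$$\partial_iE(X)=\frac{\partial V}{\partial z_i}(X,\boldsymbol w)=2w_i\big[Q(k'_{x_i})-I_\nu(k'_{x_i})\big].\tag{3}$$

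Let $P:=\{i:w_i>0\}$ and $p:=|P|$, and suppose that some index $l$ is not in $P$. By (1), (3) and local optimality, $Q$ integrates exactly the $2p+1$ functions

$$k_{x_l}\quad\text{and}\quad k_{x_i},\ k'_{x_i}\ \ (i\in P).\tag{4}$$

Some non-trivial linear combination $g$ of these functions satisfies the $2p$ homogeneous linear equations

$$g(x_i)=g'(x_i)=0\qquad(i\in P).$$

By total positivity, $g$ has at most $2p$ zeroes counted with multiplicity. The prescribed zeroes are thus exactly double and there are no others, so $g$ does not change sign. Replacing $g$ by $-g$ if necessary, we have $g>0$ except at $p<n$ points. Hence

$$0<I_\nu(g)=Q(g)=\sum_{i\notin P}w_i\,g(x_i)\le0,\tag{5}$$

a contradiction. ∎

**Remark 1.** The hypothesis on $\nu$ cannot be dropped. If $\nu$ is supported on fewer than $n$ points of $(a,b)$, then any $X\in\mathcal S^n$ containing them has $E(X)=0$ and is locally optimal. Its surplus points have weight zero.

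**Remark 2.** The proof makes no use of the endpoints. It remains valid on any interval $\Omega$ if $k$ is continuous on $\Omega^2$, smooth in the interior, and satisfies $\int_\Omega k(x,x)^{1/2}\,\mathrm d\nu(x)<\infty$. Only the differentiation under the integral in (3) needs checking. Here $I_\nu$ is a bounded functional on the reproducing kernel Hilbert space $\mathcal H(k)$, and $z\mapsto k_z\in\mathcal H(k)$ is continuously differentiable in the interior [16, Lemma 4.34], which suffices. In particular, the theorem holds for the Gaussian kernel and Gaussian measure on $\mathbb R$.

### 3.4 Partially optimal points

The counting results of [9] are no longer needed for Theorem 1, but they follow by changing the list (4).

**Proposition 1.** *Let $k$ be totally positive of order 2 and let $X\in\mathcal S^n$. Suppose that $\partial_jE(X)=0$ and $w_j\ne0$ for every $j$ in an index set $J$. Then at least $(n+|J|)/2$ weights are positive. If $J=\emptyset$, total positivity of order 1 suffices.*

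*Proof.* By (1) and (3), $Q$ is exact for each function in the list $k_{x_1},\dots,k_{x_n},(k'_{x_j})_{j\in J}$. Suppose that the number $p$ of positive weights satisfies $2p<n+|J|$. Then $p<n$, and the first $2p+1$ functions in the list form a Chebyshev system. Using them in place of (4) gives the contradiction (5). ∎

For example, suppose that $m$ partial derivatives of $E$ vanish at $X$ and that exactly $q$ of the corresponding weights are non-zero. Then at least $\lceil (n+q)/2\rceil+m-q$ weights are non-negative. This number is at most $n$, so $q\ge2m-n$. These are the two assertions of the theorem on locally $m$-optimal points in [9, Section 3.5].

## 4 Magnitudes of weights and stability

We now let $d$ be arbitrary and consider the *stability constant* $\Lambda:=\sum_i|w_i|$. For $n\ge2$, the fill-distance and separation radius of $X\subset\Omega$ are

$$h:=\sup_{x\in\Omega}\min_i\|x-x_i\|,\qquad q:=\tfrac12\min_{i\ne j}\|x_i-x_j\|.$$

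The symbol $\lesssim$ hides constants that do not depend on $X$ or on the function being estimated.

For Sobolev kernels of order $r$, it is shown in [9, Section 4.3] that $|w_i|\lesssim(h/q)^{r-d/2}h^{d/2}$. This gives $\Lambda\lesssim\sqrt n$ for quasi-uniform points. We prove that the Euclidean norm of the whole weight vector obeys the same bound as each weight. The method is the bump-function argument of De Marchi and Schaback [3], used to estimate a general interpolant instead of a single Lagrange function.

### 4.1 Sobolev kernels

**Assumption 1.**

1. The set $\Omega$ is bounded and open and satisfies an interior cone condition. That is, there are $\rho_0>0$ and a cone $\mathcal C=\{y:\|y\|\le\frac12,\ y_1\ge\|y\|\cos\vartheta\}$, with $0<\vartheta<\pi/2$, such that each $x\in\Omega$ has an orthogonal matrix $O_x$ with $x+\rho_0O_x\mathcal C\subset\Omega$.
2. The measure $\nu$ has a bounded Lebesgue density.
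3. The kernel is $k(x,y)=\Phi(x-y)$, where $\Phi$ is continuous and integrable and $\hat\Phi(\xi)$ lies between two positive multiples of $(1+\|\xi\|^2)^{-r}$ for some $r>d/2$.

By the last condition, the space $\mathcal H(k)$ on $\mathbb R^d$ is $H^r(\mathbb R^d)$ with an equivalent norm [17, Corollary 10.13].

Write $r=m+\theta$ with $m$ an integer and $0\le\theta<1$. Define the rotation-invariant seminorm $|f|_{r,G}$ by

$$|f|_{r,G}^2:=\int_G\|\nabla^mf\|^2\quad\text{if }\theta=0,\qquad |f|_{r,G}^2:=\int_G\!\int_G\frac{\|\nabla^mf(y)-\nabla^mf(z)\|^2}{\|y-z\|^{d+2\theta}}\,\mathrm dy\,\mathrm dz\quad\text{if }\theta>0.$$

Let $B$ be the open unit ball. We use three standard facts about Sobolev spaces (see, e.g., [5, Chapter 1]):

- The expression $\|f\|_{L^2(B)}+|f|_{r,B}$ is an equivalent norm on $H^r(B)$.
- The space $H^r(B)$ embeds compactly in $C(\overline B)$.
- We have $|f|_{r,\mathbb R^d}\lesssim\|f\|_{H^r(\mathbb R^d)}$.

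### 4.2 Functions with scattered zeroes

The next estimate is a known sampling inequality [1, 12]. We include a proof, by the usual compactness argument of Bramble–Hilbert type.

**Lemma 1.** *Under Assumption 1 and for sufficiently small $h$, every $f\in H^r(\mathbb R^d)$ that vanishes on $X$ satisfies $\|f\|_{L^2(\Omega)}\lesssim h^r\|f\|_{H^r(\mathbb R^d)}$.*

*Proof.* We claim that there is $\delta\in(0,\frac14]$ such that

$$\sup_B|F|\le\delta^{-1}|F|_{r,B}\tag{6}$$

whenever $F\in H^r(B)$ has a zero within distance $\delta$ of every point of $\mathcal C$.

If not, take counterexamples $F_j$ for $\delta=1/j$, normalised so that $\sup_B|F_j|=1$ and hence $|F_j|_{r,B}<1/j$. They are bounded in $H^r(B)$, so a subsequence converges uniformly. Since the seminorms tend to zero, this subsequence also converges in $H^r(B)$. Its limit has seminorm zero and is therefore a polynomial. This polynomial has supremum norm one and vanishes on $\mathcal C$, which has interior points. That is impossible, and the claim follows.

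Let $\rho:=h/\delta$, with $h$ small enough that $\rho\le\rho_0$. For each $x\in\Omega$, the cone condition and the definition of $h$ show that (6) applies to $F(y)=f(x+\rho O_xy)$. Rescaling gives

$$|f(x)|^2\le\delta^{-2}\rho^{2r-d}\,|f|^2_{r,\,x+\rho B}.$$

Now integrate over $x\in\Omega$. A given point belongs to $x+\rho B$ only for $x$ in a set of volume $\rho^d|B|$. Fubini's theorem thus yields $\|f\|_{L^2(\Omega)}^2\lesssim\rho^{2r}|f|_{r,\mathbb R^d}^2$. ∎

### 4.3 Upper bounds for the weights

**Theorem 2.** *Under Assumption 1 and for sufficiently small $h$,*

$$\|\boldsymbol w\|_2\lesssim\Big(\frac hq\Big)^{r-d/2}h^{d/2}\qquad\text{and}\qquad\Lambda\lesssim\Big(\frac hq\Big)^{r}.$$

*In particular, if the points are quasi-uniform, so that $h\lesssim q$, then $\|\boldsymbol w\|_2\lesssim n^{-1/2}$ and $\Lambda\lesssim1$.*

*Proof.* We may assume that $h<\min(1,\rho_0/2)$. The cone at $x_1$ contains a point at distance $t=\min(q,\rho_0/2)$ from $x_1$, and this point is at distance at least $t$ from every $x_i$. Hence $t\le h$, and so $q\le h<1$.

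Fix $\psi\in C_c^\infty(B)$ with $\psi(0)=1$ and set

$$f(x):=\sum_{i=1}^n w_i\,\psi\Big(\frac{x-x_i}{q}\Big).$$

The summands have disjoint supports. Thus $f(x_i)=w_i$, and

$$\|f\|_{H^N(\mathbb R^d)}\lesssim q^{d/2-N}\|\boldsymbol w\|_2$$

for each fixed integer $N\ge0$. For $N\ge r$, Hölder's inequality on the Fourier side gives

$$\|f\|_{H^r}\le\|f\|_{H^0}^{1-r/N}\|f\|_{H^N}^{r/N}\lesssim q^{d/2-r}\|\boldsymbol w\|_2.$$

Let $s$ be the orthogonal projection of $f$ onto $\operatorname{span}\{k_{x_1},\dots,k_{x_n}\}$ in $\mathcal H(k)$. Then $f-s$ vanishes on $X$ by the reproducing property, and $\|f-s\|_{H^r}\lesssim\|f\|_{H^r}$. By (1), the bounded density and Lemma 1,

$$\begin{aligned}\|\boldsymbol w\|_2^2=Q(f)=Q(s)=I_\nu(s)&\lesssim\|f\|_{L^2(\Omega)}+\|f-s\|_{L^2(\Omega)}\\&\lesssim\big(q^{d/2}+h^rq^{d/2-r}\big)\|\boldsymbol w\|_2.\end{aligned}$$

Since $q\le h$, we obtain $\|\boldsymbol w\|_2\lesssim(h/q)^rq^{d/2}$, which is the first bound.

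Finally, the balls $x_i+qB$ are disjoint and lie in a fixed bounded set, so $nq^d\lesssim1$. The remaining assertions follow from this and $\Lambda\le\sqrt n\,\|\boldsymbol w\|_2$. ∎

## Acknowledgement of sources

The exactness for kernel derivatives expressed by (3) is due to Larkin [10]; see also [14, 15]. Obtaining (3) with the weights held fixed is the standard envelope argument, familiar from variable projection in least squares [4].
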